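\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathrm{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\I}{\mathcal I}
\newcommand{\K}{\mathcal K}

\begin{document}

\title{\bf Learning the Model Fit with a Shrinkage Prior:\\ Why the Tail Must Be $1/|x|$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In linear regression with independent Gaussian predictors, the coefficient of determination can be estimated without sparsity whenever $p=o(n^2)$. We ask which global-local shrinkage priors share this ability. The standard ones do not: under the R2-D2 and Horseshoe priors the posterior of $R^2$ can tend to $0$ when the true value is $1/2$. For $p=n^\kappa$ with $1<\kappa<2$, we prove that any global-local prior that supports sparse signals and is consistent for $R^2$ must decay like $1/|x|$ over a polynomial range of detectable effect sizes. We then place a floor under the R2-D2 local variances. With tail $|x|^{-1-2b}$, the resulting posterior is consistent for $R^2$, uniformly over sparse and non-sparse coefficients, if and only if $b=o(n\log p/p)$. Its sparse component contracts at the minimax rate. When few effects are large, credible intervals for $R^2$ have asymptotically exact coverage.
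\end{abstract}

\section{Introduction}

We work with the regression model
\begin{equation}\label{model}
Y_i=x_i^T\beta+\sigma\varepsilon_i,\qquad i=1,\dots,n,
\end{equation}
where $x_i\sim N(0,I_p)$ and $\varepsilon_i\sim N(0,1)$ are independent, and both $\beta$ and $\sigma$ are unknown. The model fit is
\[
R^2=\frac{\|\beta\|^2}{\|\beta\|^2+\sigma^2},
\]
known in genetics as heritability. When $p\gg n$, the vector $\beta$ cannot be estimated without sparsity, but $R^2$ can. Its minimax rate is $\sqrt p/n$, so consistent estimators exist exactly when $p=o(n^2)$ (Dicker, 2014; Verzelen and Gassiat, 2018).

Bayesian analyses of (\ref{model}) commonly use global-local priors (Polson and Scott, 2010). Examples are the Horseshoe (Carvalho et al., 2010), Horseshoe+ (Bhadra et al., 2017), Dirichlet-Laplace (Bhattacharya et al., 2015) and normal-beta prime priors (Armagan et al., 2011; Bai and Ghosh, 2019). Zhang et al.\ (2022) derived the R2-D2 prior from a Beta distribution on $R^2$. Its density behaves like $|x|^{2a_\pi-1}$ near zero and $|x|^{-1-2b}$ in the tails, and they regard the limit $1/|x|$ at both ends as optimal. Two questions remain. Does a prior built on $R^2$ learn $R^2$? And is there a statistical task that requires the limit $1/|x|$? Their contraction theorem assumes sparsity and holds for every $b>0$, so it settles neither.

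We show that the two questions have a common answer. For learning $R^2$, the concentration at the origin used by the R2-D2 prior is fatal (Theorem \ref{body}), while the $1/|x|$ tail is necessary (Theorem \ref{tail}). Both conclusions hold for arbitrary local distributions and hyperpriors. A prior with a Gaussian center and a nearly $1/|x|$ tail succeeds for every coefficient vector of bounded norm, and we find exactly how close to $1/|x|$ its tail must be (Theorem \ref{sharp}). To our knowledge, this is the first posterior shown both to recover sparse signals at the minimax rate and to be consistent for $R^2$ without sparsity.

The closest earlier work is of three kinds. First, likelihood inference under Gaussian random effects remains valid when the effects are not Gaussian (Jiang et al., 2016; Dicker and Erdogdu, 2016), but it does not exploit sparsity. Guan and Stephens (2011) placed a prior on explained variance in a sparse model. Zhou et al.\ (2013) found in simulations that this model underestimates the explained variance of polygenic traits, and added a dense Gaussian component. Our floor is their device; see also Chernozhukov et al.\ (2017). Our results show that within the global-local class a floor alone is not enough. Second, posteriors for the error variance were studied by Moran et al.\ (2019), by Finocchio and Schmidt-Hieber (2020) in a sequence model, and for sparse signals in arXiv:2612.38493. Riha et al.\ (2026) examine the R2-D2 posterior of $R^2$ numerically, and Aguilar et al.\ (2026) obtain contraction rates for related priors that are indexed by the full dimension. Third, in location-scale models an outlier keeps influencing the scale under polynomial tails, but not under tails that are $1/|x|$ up to logarithms (Andrade and O'Hagan, 2006; Desgagn\'e, 2015). The same mechanism lies behind Theorem \ref{tail}, with large coefficients as the outliers.

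Section 2 explains the phenomenon informally. Section 3 gives the necessary conditions, Section 4 studies the new prior, and Section 5 discusses limitations. Proofs are collected in the Appendix.

\section{Motivation}

Let $D=(X,Y)$ denote the data, and let $\beta^0,\sigma_0,R_0^2$ be the true values. Fix $M\ge2$ and put
\[
\Theta=\{(\beta,\sigma):\|\beta\|^2\le M,\ M^{-1}\le\sigma^2\le M\}.
\]
We call a sequence of priors \emph{consistent for $R^2$} if, for every $\epsilon>0$,
\[
\sup_{(\beta^0,\sigma_0)\in\Theta}\E\,\Pi\big(|R^2-R_0^2|>\epsilon\mid D\big)\to0 .
\]

The following heuristic predicts our results. Many small effects are hard to tell from noise. The information that the data carry about their total variance is only of order
\[
\I=n^2/p .
\]
A global-local prior must represent this variance through its global scale $\tau$. But $\tau$ also governs the large effects. If the tail is $|x|^{-1-2b}$, each large coefficient multiplies the posterior density of $\tau$ by $\tau^{2b}$. There can be of order $n/\log p$ detectable coefficients. Their combined pull on $\log\tau$ is then of order $bn/\log p$, which is negligible next to $\I$ only if $b\ll n\log p/p$. Only the scale-invariant tail $1/|x|$ exerts no pull.

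\section{Necessary Conditions on a Global-Local Prior}

In this section $p=\lceil n^\kappa\rceil$ for a fixed $\kappa\in(1,2)$. A \emph{global-local prior} is any prior of the form
\begin{equation}\label{gl}
\beta_j=\tau\zeta_j,\qquad \zeta_1,\dots,\zeta_p\ \text{i.i.d. and independent of }(\tau,\sigma).
\end{equation}
The law of $\zeta_j$ is symmetric, with a density $g$ that is nonincreasing on $(0,\infty)$ and possibly an atom at zero. This includes every scale mixture of normals. The joint law of $(\tau,\sigma)$ is arbitrary, and both laws may depend on $n$.

For the R2-D2 prior, $\zeta_j$ is Laplace with a $\mathrm{Ga}(a_\pi,1)$ variance and $\sigma^2/\tau^2\sim\mathrm{Ga}(b,1)$. Zhang et al.\ (2022) also use a version with $\tau=\sigma$ and independent beta prime variances $\mathrm{BP}(a_\pi,b)$. Our results cover both.

We use the following regularity conditions.
\begin{enumerate}[label=(A\arabic*)]
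\item For some $\eta>0$ and all large $n$, $\Pi\{\|\beta\|^2+(\sigma-1)^2\le n^{-\eta}\}\ge\exp(-n^{1-\eta})$.
\item For some $L_n=n^{o(1)}$ and every $\gamma$ with $\|\gamma\|\le1$ and $q\le n$ nonzero entries,
\[
\Pi\{\|\beta-\gamma\|^2+(\sigma-1)^2\le(q+1)L_n/n\}\ge e^{-(q+1)L_n}.
\]
\end{enumerate}
Condition (A1) says that the null model is not essentially excluded. Condition (A2), which implies (A1), is the usual prior mass condition (Ghosal et al., 2000) for the sparse rate, relaxed by a subpolynomial factor. It is what we mean by supporting sparse signals.

\subsection{Behavior near the origin}

Let $t=n^{-1/2}\log n$, slightly above the detection threshold for one coefficient. Define
\[
V(\tau)=p\,\E[\tau^2\zeta^2\,1\{|\tau\zeta|\le t\}],\qquad
\bar V(\tau)=V(\tau)+pt^2\Pr(|\tau\zeta|>t).
\]
Thus $V(\tau)$ is the total prior variance carried by small coefficients.

\begin{theorem}\label{body}
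If a global-local prior satisfies (A1) and is consistent for $R^2$, then there is a sequence $\tau_*=\tau_{*,n}$ such that $V(\tau_*)\to1/2$ and $\bar V(\tau_*)\to1/2$.
\end{theorem}

So at some global scale the prior must spread a fixed amount of variance over many small coefficients, with few coefficients above $t$. Priors designed for sparsity cannot do this.

\begin{corollary}\label{named}
Give $\sigma^2$ a fixed inverse-Gamma prior, and give $\beta$ either
\begin{enumerate}[label=(\roman*)]
\item the R2-D2 prior with fixed $b$, or the Dirichlet-Laplace prior, with Dirichlet parameter $a_\pi\le n^{1-\eta}/p$ for some $\eta>0$; or
\item the Horseshoe or Horseshoe+ prior with a standard half-Cauchy global scale.
\end{enumerate}
If $\beta^0$ is drawn from $N(0,I_p/(2p))$ and $\sigma_0^2=1/2$, then $R_0^2\to1/2$, but $\Pi(R^2>\epsilon\mid D)\to0$ in probability for every $\epsilon>0$.
\end{corollary}

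Case (i) includes every fixed Beta prior on $R^2$ and the hyperparameters of the contraction theorem of Zhang et al.\ (2022). It includes their default hyperparameters when $\kappa<5/3$.

\subsection{Behavior in the tails}

Let $g_*$ be the density of $\tau_*\zeta$.

\begin{theorem}\label{tail}
Suppose that a global-local prior satisfies (A2) and is consistent for $R^2$. Let $\mu=n^{-1/2+\theta+o(1)}$ with $0<\theta<(\kappa-1)/4$. Then $g_*(\mu)>0$ for large $n$, and
\[
\frac{g_*(x\mu)}{g_*(\mu)}\longrightarrow\frac1x\qquad\text{for every }x>0 .
\]
\end{theorem}

No form is assumed for the tail. The theorem derives it, for all coefficients whose $z$-scores are $n^{\theta}$ with $\theta$ in the stated range. Cauchy tails are ruled out, as is every other fixed polynomial tail. A single distribution cannot meet both necessary conditions.

\begin{corollary}\label{fixed}
If the law of $\zeta$ does not depend on $n$, then no choice of hyperprior makes (\ref{gl}) both satisfy (A2) and be consistent for $R^2$.
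\end{corollary}

\section{An R2-D2 Prior with a Variance Floor}

\subsection{The prior}

Theorems \ref{body} and \ref{tail} suggest keeping the beta prime local variances, sending $b$ to zero, and removing the pole. We use a normal kernel and set
\begin{equation}\label{floor}
\begin{gathered}
\beta_j\mid\omega,\lambda_j\sim N\{0,\omega(1+\lambda_j)\},\qquad \lambda_j\sim\mathrm{BP}(a_\pi,b),\\
\omega=vh/p,\qquad\sigma^2=v(1-h),\qquad h\sim\mathrm{Uniform}(1/n,1),\qquad v\sim\mathrm{IG}(a_1,b_1).
\end{gathered}
\end{equation}
Here $h,v,\lambda_1,\dots,\lambda_p$ are independent, $a_1,b_1$ are fixed, and $\mathrm{BP}(a_\pi,b)$ has density proportional to $\lambda^{a_\pi-1}(1+\lambda)^{-a_\pi-b}$. This is a global-local prior with $\tau^2=\omega$ and tail $|x|^{-1-2b}$. It splits $\beta$ into a sparse and a dense component:
\[
\beta=\gamma+u,\qquad\gamma_j\sim N(0,\omega\lambda_j),\qquad u\sim N(0,\omega I_p).
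\]
Throughout this section we assume:
\begin{enumerate}[label=(B\arabic*)]
\item $p/n\to\infty$ and $p/n^2\to0$;
\item $a_\pi=p^{-A}$ for a fixed $A\ge A_0$, where $A_0$ is a large constant depending only on $M$;
\item $1/p\le b\le1$.
\end{enumerate}
Under the prior, $R^2-h\to0$ in probability. The induced prior on the model fit is therefore asymptotically uniform.

\subsection{Consistency for the model fit}

\begin{theorem}\label{sharp}
Under (B1)--(B3), the prior (\ref{floor}) is consistent for $R^2$ if and only if
\[
b=o(n\log p/p).
\]
In that case the posterior of $\sigma^2$ is also consistent, uniformly over $\Theta$.
\end{theorem}

The theorem allows $n/\log p$ coefficients to sit at the detection threshold. The selected variables then depend heavily on the same data that must reveal the dense variance. A union bound over selections is too weak, because it loses a factor $\sqrt{p/n}$. We control the selection bias instead by an exact integration by parts identity involving three independent posterior draws.

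\subsection{Contraction and coverage}

Write $\beta^0=\gamma^0+\delta^0$, where $\gamma^0$ keeps the coordinates with $|\beta^0_j|>\sqrt{\log p/n}$, and let $q$ be their number.

\begin{theorem}\label{sparse}
Under (B1)--(B3), the prior (\ref{floor}) satisfies (A2). Moreover, for a constant $C$ depending only on $M$,
\[
\sup_\Theta\E\,\Pi\big\{\|\gamma-\gamma^0\|^2>CA(q+1)\log p/n\mid D\big\}\to0 .
\]
\end{theorem}

If $\beta^0$ has $s\ge1$ nonzero entries, it follows that $\gamma$ contracts to $\beta^0$ at rate $\sqrt{s\log p/n}$. For $p=n^\kappa$ and $s\log p\le n$ this is the minimax rate (Raskutti et al., 2011).

\begin{theorem}\label{bvm}
Assume (B1)--(B3) and $b\le n^{-1/2}$. Take any sequence in $\Theta$ with $q\log p=o(\sqrt n)$ and $n\|\delta^0\|^2/\sqrt p\to\infty$. Put
\[
\varsigma_n=\Big(1-\frac{\|\gamma^0\|^2}{\|\beta^0\|^2+\sigma_0^2}\Big)\frac{\sqrt{2p}}{n}.
\]
There are random variables $Z_n\to N(0,1)$ in distribution such that
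\[
\sup_x\Big|\Pi\big\{(R^2-R_0^2)/\varsigma_n\le x\mid D\big\}-\Phi(x-Z_n)\Big|\to0\quad\text{in probability}.
\]
In particular, equal-tailed credible intervals for $R^2$ have asymptotically nominal coverage.
\end{theorem}

The moment estimator of Dicker (2014) has standard deviation $\sqrt{2p}/n$ in this regime. The posterior shortens its interval by the share of variance due to large effects, exactly as if $X\gamma^0$ had been known and subtracted. The condition on $\delta^0$ keeps the dense variance away from the boundary at zero.

\subsection{Choice of hyperparameters}

The choice $b=1/p$ meets the conditions of Theorems \ref{sharp}--\ref{bvm} simultaneously and needs no knowledge of the sparsity. The Cauchy-type choice $b=1/2$ is inconsistent once $p$ is of order $n\log p$ or larger. Table \ref{summary} summarizes the comparison.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|}
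\hline
Prior & Consistent for $R^2$ & Result\\
\hline
R2-D2, Dirichlet-Laplace, $pa_\pi\le n^{1-\eta}$ & no & Corollary \ref{named}\\
Horseshoe, Horseshoe+ & no & Corollary \ref{named}\\
Any fixed local law, under (A2) & no & Corollary \ref{fixed}\\
Prior (\ref{floor}), $b\ne o(n\log p/p)$ & no & Theorem \ref{sharp}\\
Prior (\ref{floor}), $b=o(n\log p/p)$ & yes & Theorem \ref{sharp}\\
\hline
\end{tabular}
\caption{Consistency for the model fit when $p=\lceil n^\kappa\rceil$, $1<\kappa<2$.}\label{summary}
\end{table}

\section{Discussion}

The two ends of the R2-D2 density play opposite roles in inference on the model fit. Its concentration at zero hides the variance explained by small effects. Its limiting tail, which sparse contraction theory does not single out, is forced once the posterior must also learn $R^2$.

The results have limits. The predictors are independent and Gaussian. Some knowledge of their covariance is unavoidable, since otherwise $R^2$ cannot be estimated consistently at $p=n^\kappa$ (Verzelen and Gassiat, 2018). Theorem \ref{tail} constrains the tail on a range that we do not claim is maximal. Theorem \ref{sparse} concerns $\gamma$ rather than $\beta$, because $u$ retains the uncertainty about dense signals that the data cannot exclude. Consistency holds on all of $\Theta$, but we prove exact coverage only under the conditions of Theorem \ref{bvm}. Finally, we study the exact posterior and make no claim about the mixing of samplers.

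\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}

Aguilar, J. E., Kohns, D., Yanchenko, E., Sugasawa, S., Irie, K., Vehtari, A. and B\"urkner, P.-C. (2026). Proximal R2 priors for structured variance allocation. arXiv:2610.38879.

Andrade, J. A. A. and O'Hagan, A. (2006). Bayesian robustness modeling using regularly varying distributions. \emph{Bayesian Anal.} 1.

Armagan, A., Dunson, D. B. and Clyde, M. (2011). Generalized beta mixtures of Gaussians. \emph{NeurIPS} 24.

arXiv:2612.38493 (2026). Oracle risk and inference on the error variance under adaptive Bayesian shrinkage.

Bai, R. and Ghosh, M. (2019). Large-scale multiple hypothesis testing with the normal-beta prime prior. \emph{Statistics} 53.

Bhadra, A., Datta, J., Polson, N. G. and Willard, B. (2017). The horseshoe+ estimator of ultra-sparse signals. \emph{Bayesian Anal.} 12.

Bhattacharya, A., Pati, D., Pillai, N. S. and Dunson, D. B. (2015). Dirichlet-Laplace priors for optimal shrinkage. \emph{JASA} 110.

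Carvalho, C. M., Polson, N. G. and Scott, J. G. (2010). The horseshoe estimator for sparse signals. \emph{Biometrika} 97.

Chernozhukov, V., Hansen, C. and Liao, Y. (2017). A lava attack on the recovery of sums of dense and sparse signals. \emph{Ann. Statist.} 45.

Desgagn\'e, A. (2015). Robustness to outliers in location-scale parameter model using log-regularly varying distributions. \emph{Ann. Statist.} 43.

Dicker, L. H. (2014). Variance estimation in high-dimensional linear models. \emph{Biometrika} 101.

Dicker, L. H. and Erdogdu, M. A. (2016). Maximum likelihood for variance estimation in high-dimensional linear models. \emph{AISTATS}.

Finocchio, G. and Schmidt-Hieber, J. (2020). Bayesian variance estimation in the Gaussian sequence model with partial information on the means. \emph{Electron. J. Stat.} 14.

Ghirlanda, S. and Guerra, F. (1998). General properties of overlap probability distributions in disordered spin systems. \emph{J. Phys. A} 31.

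Ghosal, S., Ghosh, J. K. and van der Vaart, A. W. (2000). Convergence rates of posterior distributions. \emph{Ann. Statist.} 28.

Guan, Y. and Stephens, M. (2011). Bayesian variable selection regression for genome-wide association studies and other large-scale problems. \emph{Ann. Appl. Stat.} 5.

Haff, L. R. (1979). An identity for the Wishart distribution with applications. \emph{J. Multivariate Anal.} 9.

Jiang, J., Li, C., Paul, D., Yang, C. and Zhao, H. (2016). On high-dimensional misspecified mixed model analysis in genome-wide association study. \emph{Ann. Statist.} 44.

Moran, G. E., Ro\v{c}kov\'a, V. and George, E. I. (2019). Variance prior forms for high-dimensional Bayesian variable selection. \emph{Bayesian Anal.} 14.

Polson, N. G. and Scott, J. G. (2010). Shrink globally, act locally: sparse Bayesian regularization and prediction. \emph{Bayesian Statistics} 9.

Raskutti, G., Wainwright, M. J. and Yu, B. (2011). Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. \emph{IEEE Trans. Inform. Theory} 57.

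Riha, A. E., Lindgren, L., Kohns, D., B\"urkner, P.-C. and Vehtari, A. (2026). To select or not to select: predictively consistent priors instead of model selection. arXiv:2606.22850.

Verzelen, N. and Gassiat, E. (2018). Adaptive estimation of high-dimensional signal-to-noise ratios. \emph{Bernoulli} 24.

Zhang, Y. D., Naughton, B. P., Bondell, H. D. and Reich, B. J. (2022). Bayesian regression using a prior on the model fit: the R2-D2 shrinkage prior. \emph{JASA} 117. arXiv:1609.00046.

Zhou, X., Carbonetto, P. and Stephens, M. (2013). Polygenic modeling with Bayesian sparse linear mixed models. \emph{PLoS Genet.} 9.
\par}

\appendix
\section{Appendix: Technical Details}

We argue along an arbitrary sequence of true parameters, which gives uniformity. The symbols $o_P$ and $O_P$, and the abbreviation w.h.p.\ (with probability tending to one), refer to the joint law of the data and of draws from the posterior. Let $\phi_\sigma$ be the $N(0,\sigma^2I_n)$ density and
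\[
G=XX^T/p-I_n .
\]
We use the standard facts that $\|G\|\le C\sqrt{n/p}$ with probability at least $1-2e^{-n}$, that $\tr G$ has mean zero and variance $2n/p$, and that $\E\tr G^2=n(n+1)/p$.

Let $m(Y)$ be the marginal likelihood given $X$, and let $\bar\Pi$ be the Bayesian joint law of parameters and data. Suppose that $Y$ truly has density $f$ given $X$. For any set $\mathcal B$ of parameter-data pairs, a change of measure gives the familiar bound
\begin{equation}\label{transfer}
\E\big[\Pi(\mathcal B\mid D)\,1\{m\ge e^{-K}f\}\big]\le e^{K}\,\bar\Pi(\mathcal B).
\end{equation}

\subsection{Proofs for Section 3}

For $0\le r\le1/2$, let $P_{\gamma,r}$ be the law of the data when $\beta^0\sim N(\gamma,rI_p/p)$ and $\sigma_0^2=1-r$. It can be realized as
\[
Y=X\gamma+E_r,\qquad E_r=(I+rG)^{1/2}\varepsilon .
\]
Write $f_r$ for the density of $E_r$ given $X$. If $\|\gamma\|\to0$, consistency for $R^2$ implies that $R^2=r+o_P(1)$ under $P_{\gamma,r}$.

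\begin{lemma}\label{structure}
Take any prior (\ref{gl}). Let $\gamma$ be supported on a set $S$ of size $k\ge0$, with $\|\gamma\|\to0$. Suppose that
\[
\Pi\{\|\beta-\gamma\|^2+(\sigma-1)^2\le K/n\}\ge e^{-K},
\]
where $K+k\le n^{1-\eta}$ for some $\eta>0$. Put $y=(K+k+\I)\log n$. Then the Kullback-Leibler divergence from $P_{\gamma,r}$ to the marginal law of the data is at most $C(K+\I)$. Under $P_{\gamma,r}$, w.h.p.,
\[
\|Y-X\beta\|^2\le2n\sigma^2,\qquad\|\beta_S-\gamma_S\|^2\le Cy/n,
\]
and each of $\|\beta\|^2$, $1-\sigma^2$, $V(\tau)$ and $\bar V(\tau)$ equals $R^2+o_P(1)$.
\end{lemma}

\begin{proof}
The divergence from $P_{\gamma,r}$ to the model with parameter $(\beta,\sigma)$ is
\[
\frac n2\big(\sigma^{-2}-1+\log\sigma^2\big)+\frac{n\|\beta-\gamma\|^2}{2\sigma^2}+\frac12\E\{r\tr G-\log\det(I+rG)\}.
\]
The eigenvalues of $rG$ are at least $-1/2$, so the last term is at most $C\,\E\tr G^2$. On the set in the hypothesis the total is at most $C(K+\I)$, and Jensen's inequality gives the first claim. Hence $\log(f/m)\le O_P(K+\I)$. By (\ref{transfer}), any statement that fails with $\bar\Pi$-probability $O(e^{-y})$ holds w.h.p.

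Put $s^2=\|\beta\|^2+\sigma^2$, $\hat\beta=X^TY/n$ and $L=\{j\notin S:|\beta_j|>t\}$. Under $\bar\Pi$, given the parameters, $Y\sim N(0,s^2I)$ and
\[
X^TY\mid Y\sim N\big\{\beta\|Y\|^2/s^2,\ \|Y\|^2(I-\beta\beta^T/s^2)\big\}.
\]
Gaussian and chi-square tail bounds therefore give, w.h.p., $\|Y-X\beta\|^2\le2n\sigma^2$ and
\[
\Big|\frac{\|Y\|^2}{ns^2}-1\Big|+\frac{\|\hat\beta_S-\beta_S\|}{s}+\frac{|\beta_L^T(\hat\beta_L-\beta_L)|}{s^2}\le C\sqrt{y/n}.
\]
Bernstein's inequality given $\tau$ shows in the same way that, w.h.p.,
\begin{equation}\label{bern}
\Big|\sum_j\min(\beta_j^2,t^2)-\bar V(\tau)\Big|\le C\{t^2y\,\bar V(\tau)\}^{1/2}+Ct^2y,
\end{equation}
and likewise for $\sum_j\beta_j^21\{|\beta_j|\le t\}$ and $V(\tau)$. Note that $t^2y\to0$.

Under $P_{\gamma,r}$ we have $\|Y\|^2/n=1+o_P(1)$ and, w.h.p., $\|\hat\beta-\gamma\|_\infty\le C\sqrt{\log n/n}=o(t)$. Thus $s^2=1+o_P(1)$, and the bound on $\beta_S$ follows. Also
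\[
\|\beta_L\|^2\le o(t)\|\beta_L\|_1+o_P(1)\le o(1)\|\beta_L\|^2+o_P(1).
\]
So $\|\beta_S\|$ and $\|\beta_L\|$ are $o_P(1)$, and both truncated sums equal $\|\beta\|^2+o_P(1)=R^2+o_P(1)$. Now apply (\ref{bern}) and its analogue.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{body}}]
Apply Lemma \ref{structure} under $P_{0,1/2}$. By consistency, $V(\tau)$ and $\bar V(\tau)$ both tend to $1/2$ in probability. Hence a deterministic sequence with these properties exists.
\end{proof}

For $0<c\le1$ we have $c^2V(\tau_*)\le\bar V(c\tau_*)\le c^2V(\tau_*)+\bar V(\tau_*)-V(\tau_*)$. Therefore
\begin{equation}\label{scale}
\bar V(c\tau_*)\to c^2/2 .
\end{equation}

\begin{proof}[\textbf{Proof of Corollary \ref{named}}]
In case (i), all $p$ local Gamma or beta prime variables are below $p^{-3}$ with probability at least $c\exp(-Cpa_\pi\log p)$. In case (ii), the event $\{\tau\le p^{-3},\max_j|\zeta_j|\le p^2\}$ has at least polynomially small probability. So (A1) holds in both cases, and Lemma \ref{structure} applies under $P_{0,1/2}$.

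In case (i), the logarithm of a local variable has density at most $Ca_\pi$, and hence so does $\log|\tau\zeta|$ for every $\tau$. Thus $\sup_\tau V(\tau)\le Cpa_\pi t^2\to0$. In case (ii), $\Pr(|\zeta|>x)$ is regularly varying with index $-1$. By Karamata's theorem, $\E[\zeta^21\{|\zeta|\le x\}]\le Cx^2\Pr(|\zeta|>x)$ for all $x$. Thus $V(\tau)\le C\{\bar V(\tau)-V(\tau)\}=o_P(1)$. In both cases $R^2=V(\tau)+o_P(1)=o_P(1)$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{tail}}]
Choose $\xi$ with $(3-\kappa)/2<\xi<1-2\theta$. Let $k=\lceil n^\xi\rceil$, $S=\{1,\dots,k\}$ and $J=\sqrt{n\I}$. Then $\I\le J=o(k)$ and $k\mu^2\to0$. Fix $c,c'\in(0,1)$ and a small $\epsilon>0$. Put $r=c^2/2$, $r'=c'^2/2$ and
\[
\mathcal T_c=\{|\tau/(c\tau_*)-1|\le\epsilon,\ 1/4\le\sigma^2\le2\}.
\]
The function $\bar V$ is nondecreasing. So by Lemma \ref{structure}, (\ref{scale}) and consistency, the posterior concentrates on $\mathcal T_c$ under $P_{\gamma,r}$ whenever $\gamma$ is supported on $S$ and $\|\gamma\|\to0$. The same holds for $(c',r')$. We will bound one marginal likelihood from below using $\mathcal T_{c'}$ and from above using $\mathcal T_c$.

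\emph{Step 1: the wrong global scale costs little.} Define
\[
m'(e)=\int_{\mathcal T_{c'}}\phi_\sigma(e-X_{S^c}\beta_{S^c})\,d\Pi .
\]
Consider the data $Y=E_{r'}$. The coordinates of a posterior draw are exchangeable, so $\|\beta_S\|^2=O_P(k/p)$ and $\|X_S\beta_S\|^2=o_P(\I)$. Hence, w.h.p., at least half of $m(E_{r'})$ comes from parameters in $\mathcal T_{c'}$ with
\[
\|E_{r'}-X\beta\|^2\le4n,\qquad\|X_S\beta_S\|^2\le\I .
\]
Also $\|E_r-E_{r'}\|\le C\|G\|\|\varepsilon\|\le C\sqrt\I$ w.h.p. For these parameters, replacing $E_{r'}-X\beta$ by $E_r-X_{S^c}\beta_{S^c}$ changes $\log\phi_\sigma$ by at most $CJ$. Therefore $m'(E_r)\ge e^{-CJ}m(E_{r'})/2$.

By Lemma \ref{structure}, $m(E_{r'})\ge e^{-O_P(L_n+\I)}f_{r'}(E_{r'})$. For every $r$ we have $f_r(E_r)=\phi_1(\varepsilon)\det(I+rG)^{-1/2}=\phi_1(\varepsilon)e^{O_P(\I)}$. We conclude that
\begin{equation}\label{cheap}
m'(E_r)/f_r(E_r)\ge e^{-O_P(J)}.
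\end{equation}

\emph{Step 2: lower bound.} Now draw $\gamma_S$ uniformly from $Q=[\mu,(1+\epsilon)\mu]^k$, and let $Y=X_S\gamma_S+E_r$. Let $\bar f(Y)$ and $\bar m(Y)$ be the averages over $a\in Q$ of $f_r(Y-X_Sa)$ and $m'(Y-X_Sa)$. Then $\bar f$ is the true density of $Y$, and
\[
\bar m(Y)/\bar f(Y)=\E\{m'(E_r)/f_r(E_r)\mid X,Y\}.
\]
An event of probability $1-\delta$ has conditional probability at least $1/2$ with probability at least $1-2\delta$. So (\ref{cheap}) gives $\bar m/\bar f\ge e^{-O_P(J)}$. Restrict the marginal likelihood to $\mathcal T_{c'}\cap\{\beta_S\in Q\}$ and use the monotonicity of $g_*$. This gives
\begin{equation}\label{lower}
\frac{m(Y)}{\bar f(Y)}\ge w_-^k\,e^{-O_P(J)},\qquad
w_-=\frac{\epsilon\mu}{(1+\epsilon)c'}\,g_*\Big(\frac{(1+\epsilon)\mu}{(1-\epsilon)c'}\Big).
\end{equation}

\emph{Step 3: upper bound.} For the same data, Lemma \ref{structure} with $K=(k+1)L_n$ gives $\|\beta_S-\gamma_S\|^2\le kn^{-1+o(1)}$ w.h.p. Let $l=\lceil kn^{-\theta}\rceil$. The posterior therefore concentrates on the deterministic subset of $\mathcal T_c$ on which at most $l$ coordinates of $\beta_S$ lie outside $[(1-\epsilon^2)\mu,(1+\epsilon+\epsilon^2)\mu]$. This set has prior mass at most $\binom kl w_+^{k-l}$, where
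\[
w_+=\frac{\epsilon(1+2\epsilon)\mu}{(1-\epsilon)c}\,g_*\Big(\frac{(1-\epsilon)\mu}{c}\Big).
\]
Its contribution to $m/\bar f$ has expectation equal to its prior mass. By Markov's inequality,
\begin{equation}\label{upper}
m(Y)/\bar f(Y)=O_P\big(e^{o(k)}w_+^{k-l}\big).
\end{equation}
The divergence bound of Lemma \ref{structure} and convexity give $m/\bar f\ge\exp(-kn^{o(1)})$ w.h.p. So (\ref{upper}) forces $\log w_+\ge-n^{o(1)}$, and then $-l\log w_+\le o(k)$. Comparing (\ref{lower}) with (\ref{upper}) yields $w_-\le(1+o(1))w_+$.

\emph{Step 4: conclusion.} Given $x,x'>1$, take $c=(1-\epsilon)/x$ and $c'=(1+\epsilon)/\{(1-\epsilon)x'\}$. For large $n$ we obtain $g_*(x\mu)>0$ and
\[
x'g_*(x'\mu)\le(1+C\epsilon)\,x\,g_*(x\mu).
\]
Exchange $x$ and $x'$ and let $\epsilon\to0$. Then $x'g_*(x'\mu)/\{xg_*(x\mu)\}\to1$. Since $\mu$ may be replaced by any constant multiple, the theorem follows.
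\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{fixed}}]
Suppose otherwise. Let $U(x)=\E\min(\zeta^2/x^2,1)$ and $x_n=t/\tau_*$. By (\ref{scale}), $pt^2U(x_n/c)\to c^2/2$ for $c\le1$. The function $U$ is nonincreasing, and $pt^2\to\infty$ with successive ratios tending to one. Hence $x_n\to\infty$ and $x_{n+1}/x_n\to1$. The same is true of $y_n=n^{-1/2+\theta}/\tau_*$.

Theorem \ref{tail} gives $g(xy_n)/g(y_n)\to1/x$. By monotonicity, $g$ is regularly varying with index $-1$. Karamata's theorem then gives $\E[\zeta^21\{|\zeta|\le x\}]=o\{x^2\Pr(|\zeta|>x)\}$. So $V(\tau_*)=o\{\bar V(\tau_*)\}$, contradicting Theorem \ref{body}.
\end{proof}

\subsection{Proofs for Section 4}

Put $\Lambda=A\log p$. Constants $C,c$ depend only on $M$, except in the proof of Theorem \ref{bvm}, where they may depend on $A$. Write $\nu_j=\omega\lambda_j$ and $\gamma_j=\sqrt{\nu_j}\,z_j$, with $z_j$ standard normal under the prior. After integrating out $u$, the log likelihood is, up to a constant,
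\[
\ell=-\tfrac12\log\det\Omega-\tfrac12e^T\Omega^{-1}e,\qquad e=Y-X\gamma,\qquad\Omega=\sigma^2I+\omega XX^T=v(I+hG).
\]
Let $B_h=(I+hG)^{-1}$ and $\tilde X=(X,\varepsilon)$. Then $e=\tilde X\tilde\delta$ with $\tilde\delta=(\beta^0-\gamma,\sigma_0)\in\mathbb R^{p+1}$.

Define the active set $S=\{j:\lambda_j(1+z_j^2)>p^{-6}\}$ and $N=|S|$. The beta prime normalizing constant is of order $a_\pi$, so $\Pr(\lambda_j>x)\le Ca_\pi\{\log_+(1/x)+1/b\}$. Each coordinate is thus active with prior probability at most $Cpa_\pi$, independently of the others and of $(v,h)$. Hence
\begin{equation}\label{count}
\Pi(N=0)\to1,\qquad\E_\Pi\,e^{N\Lambda/2}\le2 .
\end{equation}
When $v\le C$, the inactive part of $\gamma$ has $\ell_1$ norm $O(p^{-5/2})$. It is negligible in every estimate below, and we omit it.

In the coordinates $(z,\log\nu,\log v,h)$, the prior factor for $\log\nu$ has derivative of its logarithm with respect to $\log\omega$ equal to
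\begin{equation}\label{force}
F=(a_\pi+b)\sum_j\frac{\nu_j}{\omega+\nu_j}-pa_\pi,\qquad -pa_\pi\le F\le2bN+1/p .
\end{equation}
A common shift of all $\log\nu_j$ gives the derivative $-F$. The bounds persist, with the original $N$, if $\omega$ or $\nu$ is rescaled by a factor between $1/n$ and $n$.

\begin{lemma}\label{design}
Let $\mathcal S$ be a deterministic family of subsets of $\{1,\dots,p\}$ of size at most $k$, and suppose that $y=\sqrt n+k+\log|\mathcal S|\le n$. With probability at least $1-Ce^{-y}$,
\[
\Big|\frac{\tr G^2}{\I}-1\Big|+\Big|\frac{\|\tilde Xa\|^2}{n}-1\Big|+\Big|\frac{\|G\tilde Xa\|^2}{\I}-1\Big|\le C\big(\sqrt{y/n}+\sqrt{n/p}\big)
\]
for all $S\in\mathcal S$ and all unit vectors $a$ in the span of $(\beta^0,0)$ and the coordinate vectors indexed by $S\cup\{p+1\}$.
\end{lemma}

\begin{proof}
The squared off-diagonal entries in row $i$ of $G$ sum to $\|x_i\|^2\chi^2_{n-1}/p^2$. Chi-square tail bounds thus handle the first term, and also the second for a fixed $a$.

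For the third, let $d\in\mathbb R^p$ be a unit vector parallel to the first $p$ coordinates of $a$. Write $G=G_d+Xdd^TX^T/p$. The rank one term has norm $O(n/p)$, and $G_d$ is independent of $\tilde Xa\sim N(0,I_n)$. By Gaussian concentration, with probability at least $1-Ce^{-5y}$,
\[
\|G\tilde Xa\|=(\tr G^2)^{1/2}+O\big(\sqrt{ny/p}+n^{3/2}/p\big).
\]
This is the required bound for fixed $a$. Both terms involving $a$ are quadratic forms, so it suffices to take a union bound over $1/4$-nets, which have at most $9^{k+2}|\mathcal S|$ points in total.
\end{proof}

By polarization, the lemma also controls inner products $(\tilde Xa)^T\tilde Xa'$.

\begin{lemma}\label{loo}
Fix a unit vector $d\in\mathbb R^p$ and $a\in\mathbb R^{p+1}$ with $\|a\|\le C$, and let $\rho=a^T(d,0)$. For $1\le y\le n$, with probability at least $1-Ce^{-y}$, for all $h\in[0,1]$,
\[
\frac{|(Xd)^TB_h\tilde Xa|}{\sqrt n}+\frac{|(Xd)^TGB_h^2\tilde Xa|}{\sqrt\I}\le C\big(\sqrt y+\sqrt n\,|\rho|\big).
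\]
\end{lemma}

\begin{proof}
Consider $\psi(w)=(Xd)^T(I+wG)^{-1}\tilde Xa$ on the complex disc $|w|\le c\sqrt{p/n}$. The component of $a$ along $d$ contributes $O(n|\rho|)$, so assume $\rho=0$. By the Sherman-Morrison formula,
\[
\psi(w)=\{1+o(1)\}\sum_{j\ge0}(-w)^j(Xd)^TG_d^{\,j}\tilde Xa .
\]
Here $Xd$ is independent of $(G_d,\tilde Xa)$. With probability at least $1-Ce^{-y}$, the $j$th coefficient is at most $\sqrt{2(y+j)}\,\|G_d\|^j\|\tilde Xa\|$ for every $j$. So $|\psi|\le C\sqrt{ny}$ on the disc. This bounds the first term. Cauchy's estimate for $\psi'(h)$ bounds the second.
\end{proof}

\begin{lemma}\label{local}
There is a deterministic set $\K$, of posterior probability $1-o_P(1)$, on which $c\le v\le C$, $\|\gamma\|\le C$, $N\le Cn/\Lambda$, and $S$ belongs to a family of cardinality $e^{o(n)}$. Moreover,
\begin{equation}\label{station}
|e^T\Omega^{-1}e-n|+|\gamma^TX^T\Omega^{-1}e|=O_P(\sqrt n+bN).
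\end{equation}
\end{lemma}

\begin{proof}
The set $\{N=0,\ 1\le v\le2\}$ shows that $\int e^\ell d\Pi\ge e^{-Cn}$ w.h.p. The true likelihood is at most $e^{Cn}$, so (\ref{transfer}) applies with $K=Cn$. With (\ref{count}) this gives $N\le Cn/\Lambda$ w.h.p. The bound $\ell\le-\frac n2\log(v/2)$ gives $v\le C$. For large $A_0$, Lemma \ref{design} yields
\[
\ell\le-\frac n2\log(v/2)-\frac{n}{4v}\big(\sigma_0^2+\|\beta^0-\gamma\|^2\big).
\]
Hence also $v\ge c$ and $\|\gamma\|\le C$ w.h.p. Call the set defined by these bounds $\K_0$.

Let $H=\{j:|\beta_j^0|\ge n^{-1/2}\}$, so that $|H|\le Mn$, and let $N'=|S\setminus H|$. Since $N=o(n)$, the active sets with a given value of $N'$ number at most $\exp\{N'\log p+o(n)\}$. Also $\|\beta^0_{S\setminus H}\|^2\le N'/n$. Apply Lemma \ref{design} for each value of $N'$, and use $\|G\|\to0$. On $\K_0$ we get
\[
\ell(\gamma)-\ell(\gamma_H)\le Cn\|\gamma_{H^c}\|\big\{\sqrt{N'\log p/n}+o(1)\big\}-cn\|\gamma_{H^c}\|^2\le CN'\log p+o(n).
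\]
Condition on $(v,h)$ and on the coordinates in $H$, and compare with the event $N'=0$. For large $A_0$, (\ref{count}) shows that the posterior mean of $e^{N'\Lambda/4}1_{\K_0}$ is at most $e^{o(n)}$. So $N'\log p\le\eta_nn$ w.h.p., for some deterministic $\eta_n\to0$. Adding this restriction to $\K_0$ defines $\K$.

For any fixed translation of $(\log\nu,\log v)$, the ratio of the translated to the original posterior density has posterior mean one. Its logarithm is therefore at most $O_P(1)$. Take $\epsilon=\pm n^{-1/2}$. On $\K$, shifting $\log v$ by $\epsilon$ changes $\ell$ by $\epsilon(e^T\Omega^{-1}e-n)/2+O(1)$. Shifting every $\log\nu_j$ by $2\epsilon$ multiplies $\gamma$ by $e^\epsilon$ and changes $\ell$ by $\epsilon\gamma^TX^T\Omega^{-1}e+O(1)$. By (\ref{force}), either shift changes the log prior by $O\{|\epsilon|(bN+1)\}$. This proves (\ref{station}).
\end{proof}

We record three consequences. On $\K$ the error in Lemma \ref{design} is $o(1)$. So (\ref{station}) gives
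\begin{equation}\label{v}
v=\|e\|^2/n+o_P(1)=\sigma_0^2+\|\beta^0-\gamma\|^2+o_P(1),\qquad\gamma^T(\beta^0-\gamma)=o_P(1).
\end{equation}
Next, holding $(\gamma,v)$ fixed,
\begin{equation}\label{score}
\begin{aligned}
\partial_h\ell&=-\tfrac12\tr(GB_h)+\tfrac1{2v}e^TGB_h^2e,\\
\partial_h^2\ell&=\tfrac12\tr(G^2B_h^2)-\tfrac1ve^TG^2B_h^3e=-\tfrac12\I\{1+o_P(1)\},
\end{aligned}
\end{equation}
uniformly in $h\in[0,1]$. Finally, given the other parameters and the data, $u$ is Gaussian with mean $\omega X^T\Omega^{-1}e$ and covariance $\omega I-\omega^2X^T\Omega^{-1}X$. Computing the conditional mean and variance of $\|\gamma+u\|^2$ gives
\begin{equation}\label{total}
\|\beta\|^2+\sigma^2=\|\gamma\|^2+v+2\omega\big\{\gamma^TX^T\Omega^{-1}e+hv\,\partial_v\ell+h(1-h)\partial_h\ell\big\}+O_P(p^{-1/2}),
\end{equation}
where $2v\,\partial_v\ell=e^T\Omega^{-1}e-n$.

\begin{proof}[\textbf{Proof of Theorem \ref{sharp}}]
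Put $s_0^2=\|\beta^0\|^2+\sigma_0^2$ and $x=\sigma_0^2-\sigma^2$. The term in braces in (\ref{total}) is $O_P(n)$. So (\ref{v}) gives $\|\beta\|^2+\sigma^2=s_0^2+o_P(1)$, and
\[
R^2-R_0^2=x/s_0^2+o_P(1).
\]
It remains to decide when $x=o_P(1)$.

\emph{Step 1: the conditional law of $h$.} Define
\[
T=n^{-2}\big\{\|\tilde X^Te\|^2-(n+p+2)\|e\|^2\big\}.
\]
For a fixed $\gamma$ this has mean zero, so under the posterior it measures selection bias. Since $e^T\varepsilon=n\sigma_0+o_P(n)$, we have $T=e^TGe/\I+\sigma_0^2-v+o_P(1)$. Also $x=\sigma_0^2-v+vh$. By (\ref{force}) and (\ref{score}), the log posterior density of $h$ given $(z,\nu,v)$ has derivative
\begin{equation}\label{slope}
\frac{\I}{2v}\{T-x+o_P(1)\}+\frac Fh,
\end{equation}
with the error uniform in $h$.

\emph{Step 2: independent draws have nearly the same weighted residual.} From now on, $\langle\cdot\rangle$ denotes the average over independent draws, indexed by $1,2,3$, from the posterior conditioned on $\K$. This conditioning does not affect $o_P$ statements. The functions below are smooth where $X$ has full rank. They and their derivatives are bounded by polynomials in $p$, $\|\tilde X\|$ and $\|(XX^T)^{-1}\|$, whose moments of any fixed order are polynomially bounded in $p$. So Gaussian integration by parts is valid, and the exceptional events of Lemma \ref{design} and of the bound on $\|G\|$ contribute $o(1)$ to all expectations.

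Let $w=\Omega^{-1}e$. Since $\nabla_\varepsilon\ell=-\sigma_0w$, integration by parts in $\varepsilon$ gives
\[
\E\langle\varepsilon^Tw\rangle=\sigma_0\E\langle\tr\Omega^{-1}\rangle-\tfrac12\sigma_0\E\langle\|w_1-w_2\|^2\rangle .
\]
On $\K$, both $\varepsilon^Tw$ and $\sigma_0\tr\Omega^{-1}$ equal $n\sigma_0/v+o(n)$. Hence $\E\langle\|w_1-w_2\|^2\rangle=o(n)$. With (\ref{station}),
\begin{equation}\label{overlap}
e_1^Tw_l=n+o_P(n),\qquad l=1,2,3 .
\end{equation}

\emph{Step 3: an identity for $T$.} We use a Wishart integration by parts (Haff, 1979), applied to several draws in the manner of Ghirlanda and Guerra (1998). Let $\partial$ denote differentiation along the vector field $\tilde X\mapsto W\tilde X$, where $W=e_1e_1^T$. The inner product of this field with $\tilde X$ is $\|\tilde X^Te_1\|^2$. Because $e_1=\tilde X\tilde\delta_1$, its divergence is $(n+p+2)\|e_1\|^2$. For each draw $l$,
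\[
\partial e_l=We_l,\qquad\partial\Omega_l=W\Omega_l+\Omega_lW-2\sigma_l^2W,
\]
and therefore
\[
\partial\ell_l=-\|e_1\|^2+\sigma_l^2\,e_1^T\Omega_l^{-1}e_1-\sigma_l^2(e_1^Tw_l)^2 .
\]
For a function $\Psi$ of the first two draws and of $\tilde X$, integration by parts gives
\begin{equation}\label{ibp}
\E\langle T_1\Psi\rangle=n^{-2}\E\langle\partial\Psi\rangle+\E\langle\Psi\,\Xi\rangle,\qquad\Xi=n^{-2}(\partial\ell_1+\partial\ell_2-2\partial\ell_3).
\end{equation}
Outside the exceptional events $|\Xi|\le C$, and (\ref{overlap}) shows that $\Xi=x_1+x_2-2x_3+o_P(1)$.

First take $\Psi=T_1$. Direct calculation gives
\[
n^{-2}\partial T_1=4\|e_1\|^2T_1/n^2+2(n+p+2)\|e_1\|^4/n^4=O(|T_1|/n+1/\I).
\]
Thus $\E\langle T^2\rangle\le C\E\langle|T|\rangle+o(1)$, so $\E\langle T^2\rangle\le C$. Next take $\Psi=1$, $x_1$ and $x_2$, none of which depends on $\tilde X$. We obtain
\begin{align}
\E\langle T\rangle&=o(1),\label{id0}\\
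\E\langle Tx\rangle&=\E\langle x^2\rangle-\E\langle x\rangle^2+o(1),\label{id1}\\
\E\{\langle T\rangle\langle x\rangle\}&=\E\langle x^2\rangle-\E\langle x\rangle^2+o(1).\label{id2}
\end{align}

\emph{Step 4: sufficiency.} Let $b=o(n\log p/p)$. By (\ref{force}), $F\le o(\I)$ and $F/h\ge-1$ for all $h$. Since $\I\to\infty$, (\ref{slope}) shows that $x$ is within $o_P(1)$ of the projection of $T$ onto the range $[\sigma_0^2-v+v/n,\ \sigma_0^2]$ of $x$. By (\ref{v}), the left endpoint is at most $o_P(1)$. Hence $x(T-x)\ge-o_P(1)(1+|T|)$. As $x$ is bounded and $\E\langle T^2\rangle\le C$,
\[
\E\langle Tx\rangle\ge\E\langle x^2\rangle-o(1).
\]
Now (\ref{id1}) gives $\E\langle x\rangle^2\to0$. By the Cauchy-Schwarz inequality, the left side of (\ref{id2}) tends to zero. Therefore $\E\langle x^2\rangle\to0$.

\emph{Step 5: necessity.} Suppose that $bp/(n\log p)$ is bounded away from zero along a subsequence. Let $\sigma_0=1$. Let $\beta^0$ have its first $k=\lfloor\eta n/\Lambda\rfloor$ entries equal to $k^{-1/2}$ and the rest zero. For a small constant $\eta$, Theorem \ref{sparse}, proved independently below, gives $\|\gamma-\beta^0\|^2\le1/8$ w.h.p. So $\gamma_j^2\ge1/(4k)$ for at least $k/2$ indices $j\le k$.

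By (\ref{transfer}) with $K=Cn$, we also have $\sum_{j\le k}z_j^2\le Cn$ w.h.p. Hence $\nu_j=\gamma_j^2/z_j^2\ge c/n$ for at least $k/4$ indices. These $\nu_j$ exceed $\omega$ for every $h$, because $\omega\le C/p$. Thus $F\ge bk/8-1\ge c_1\I$ for all $h$, with $c_1>0$. By (\ref{slope}), for some $c_2>0$,
\[
x\ge\min(1,\,T+c_2)-o_P(1).
\]
If $x=o_P(1)$, then $T\le-c_2+o_P(1)$. Since $\E\langle T^2\rangle\le C$, this contradicts (\ref{id0}).
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{sparse}}]
Condition on $(v,h)$ with $c\le v\le C$. Then $\Pr(1\le\nu_j\le2)\ge ca_\pi\omega^b\ge ca_\pi/(np)$. So the prior density of $\gamma_j$ is at least of this order on bounded sets. For any bounded $\gamma^*$ with $q$ nonzero entries it follows that
\begin{equation}\label{mass}
\Pi(\|\gamma-\gamma^*\|_1\le1/n\mid v,h)\ge\tfrac12e^{-2q\Lambda}.
\end{equation}
Restricting to $h\le2/n$ and $|v-1|\le1/n$ proves (A2) with $L_n=C\Lambda$.

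If $q>n/\Lambda$, the contraction bound follows from $\|\gamma\|\le C$. So let $q\le n/\Lambda$. Put $\Delta=\gamma-\gamma^0$ and $e_0=X\delta^0+\sigma_0\varepsilon$. Since $\|\delta^0\|_\infty\le\sqrt{\log p/n}$, Lemma \ref{loo} and a union bound give, w.h.p.\ and for all $h$,
\begin{equation}\label{sup}
\|X^TB_he_0\|_\infty\le C\sqrt{n\log p},\qquad\|X^TGB_h^2e_0\|_\infty\le C\sqrt{\I\log p}.
\end{equation}
On $\K$, by Lemma \ref{design} and $\|\Delta\|_1\le\sqrt{N+q}\,\|\Delta\|$,
\[
\ell(\gamma)-\ell(\gamma^0)=\Delta^TX^T\Omega^{-1}e_0-\tfrac12\Delta^TX^T\Omega^{-1}X\Delta\le C(N+q+1)\log p-cn\|\Delta\|^2 .
\]
The same difference is at least $-C$ when $\|\Delta\|_1\le1/n$. By (\ref{count}) and (\ref{mass}), for large $A_0$ the conditional posterior mean of $\exp(N\Lambda/4+cn\|\Delta\|^2)1_\K$ is at most $e^{3(q+1)\Lambda}$. Markov's inequality gives, w.h.p.,
\begin{equation}\label{rate}
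N\le16(q+1),\qquad n\|\Delta\|^2\le C(q+1)\Lambda .\qedhere
\end{equation}
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{bvm}}]
Let $v_0=\|\delta^0\|^2+\sigma_0^2$ and $h_0=\|\delta^0\|^2/v_0$. Let $U$ be the score $\partial_h\ell$ at $(\gamma^0,v_0,h_0)$.

\emph{Step 1: the score at the truth.} As in Dicker and Erdogdu (2016), we use rotation invariance. The law of $(G,e_0)$ depends on $\delta^0$ only through its norm. We may therefore couple $e_0$ with a vector $\tilde e$ such that $\tilde e\mid X\sim N\{0,v_0(I+h_0G)\}$ and $\|e_0-\tilde e\|=O_P(\sqrt{n/p})$. To do so, draw a coefficient vector from $N(0,\|\delta^0\|^2I_p/p)$ and rescale it to norm $\|\delta^0\|$.

Replacing $e_0$ by $\tilde e$ changes $U$ by $o_P(\sqrt\I)$. After this replacement, $U$ is a centered Gaussian quadratic form with matrix $GB_{h_0}/2$. Its conditional variance is $\frac12\I\{1+o_P(1)\}$, and $\|G\|^2/\I\to0$. The same coupling applies to $e_0^TB_{h_0}e_0$. Hence
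\begin{equation}\label{clt}
Z_n:=U\sqrt{2/\I}\to N(0,1),\qquad e_0^TB_{h_0}e_0=nv_0+O_P(\sqrt n).
\end{equation}

\emph{Step 2: the posterior of $h$.} By (\ref{sup}), (\ref{rate}) and $(q+1)\log p=o(\sqrt n)$, uniformly in $h$,
\[
e^TB_he=e_0^TB_he_0+o_P(\sqrt n),\qquad e^TGB_h^2e=e_0^TGB_h^2e_0+o_P(\sqrt\I).
\]
The form $e_0^TGB_h^2e_0$ is $O_P(\I)$ at $h_0$ by (\ref{clt}), and its derivative in $h$ is $O_P(\I)$. So it is $O_P(\I)$ uniformly in $h$. Then (\ref{station}) and (\ref{score}) give
\[
|v-v_0|=O_P\big(n^{-1/2}+|h-h_0|\I/n\big),\qquad
\partial_h\ell(\gamma,v,h_0)=U+o_P(\sqrt\I)+O_P(\I|v-v_0|).
\]
By (\ref{force}) and (\ref{rate}), $|F|\log n\to0$. So the conditional prior density of $h$ is constant up to a factor $1+o(1)$. The concavity in (\ref{score}) now gives $|h-h_0|=O_P(\I^{-1/2}+|v-v_0|)$. Since $\I/n\to0$, we conclude that
\[
h-h_0=O_P(\I^{-1/2}),\qquad v-v_0=O_P(n^{-1/2}),\qquad\partial_h\ell(\gamma,v,h_0)=U+o_P(\sqrt\I).
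\]
Both $h_0\sqrt\I$ and $(1-h_0)\sqrt\I$ tend to infinity. By (\ref{score}), the conditional posterior of $\sqrt{\I/2}\,(h-h_0)$ is therefore within $o_P(1)$ of $N(Z_n,1)$ in total variation. So is its marginal posterior.

\emph{Step 3: the total variance.} We claim that $\Delta^T\gamma^0=O_P(n^{-1/2})$. Assume $\gamma^0\ne0$ and put $d=\gamma^0/\|\gamma^0\|$. Since $d^T\delta^0=0$, Lemma \ref{loo} gives $(X\gamma^0)^TB_he_0=O_P(\sqrt n)$. Apply the lemma also to the projections of the $p$ coordinate vectors orthogonal to $d$. This gives
\[
(X\gamma^0)^TB_hX\Delta=(\Delta^T\gamma^0)\,(Xd)^TB_hXd+O_P\big(\|\Delta\|_1\sqrt{n\log p}\big).
\]
Here $(Xd)^TB_hXd=n\{1+o_P(1)\}$ and the remainder is $o_P(\sqrt n)$. Also $(X\Delta)^TB_he=o_P(\sqrt n)$. By (\ref{station}), $(X\gamma)^TB_he=O_P(\sqrt n)$, and expanding this expression proves the claim.

Thus $\|\gamma\|^2=\|\gamma^0\|^2+O_P(n^{-1/2})$. The term in braces in (\ref{total}) is now $O_P(\sqrt n)$, so $\|\beta\|^2+\sigma^2=s_0^2+O_P(n^{-1/2})$. Since $\sigma^2=v(1-h)$,
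\[
R^2-R_0^2=\frac{v_0}{s_0^2}(h-h_0)+O_P(n^{-1/2}).
\]
Finally, $\varsigma_n=(v_0/s_0^2)\sqrt{2/\I}$ and $n^{-1/2}=o(\varsigma_n)$. The theorem follows from Step 2.
\end{proof}

\end{document}
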